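# Discrete Elliptic Control with either State or Control Bounds in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*We consider distributed control of the Poisson equation with a Robin condition and pointwise bounds on either the state or the control. The domain is a convex polygon, or a convex polyhedron with three faces at each vertex. The discretization uses linear elements with mass lumping on a quasi-uniform mesh with $N$ points. For the control reduced penalty systems of Grossmann, Kunz and Meischner we construct a multilevel cycle that, down to a prescribed tolerance, reduces the error in the objective by a factor $1-1/\mathrm{polylog}\,N$. This factor is independent of the penalty and regularization parameters, and nothing is assumed about the active set. Consequently, in exact arithmetic, the penalized and the exactly constrained discrete problems can be solved in polylogarithmic parallel time with nearly linear work. Simultaneous bounds on state and control are not covered.*

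**AMS subject classifications:** 49M25, 65K15, 65N55, 65Y05, 90C25

**Keywords:** Optimal control, state constraints, penalty technique, control reduction, multilevel method, parallel complexity.

## 1 Problem and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon, or a bounded convex polyhedron with exactly three faces at each vertex. We study

$$\frac12\int_\Omega (y-q)^2+\frac\alpha2\int_\Omega u^2\to\min!\quad\text{s.t.}\quad-\Delta y=u\ \text{ in }\Omega,\qquad y+\partial_{\mathbf n}y=0\ \text{ on }\Gamma:=\partial\Omega,\tag{1}$$

with either the state bound $y\le d$ or the control bound $u\le b$. Grossmann, Kunz and Meischner [9] replace such bounds by one of the penalties

$$\phi(t,s)=\frac1{2s}\max{}^2\{0,t\},\qquad \phi(t,s)=\delta\big(t+\sqrt{s^2+t^2}\big)\tag{2}$$

and eliminate the control from the optimality system. In an experiment with control bounds, one Newton step per value of $s$ suffices. For state bounds they point out that the systems become ill-conditioned as $s\to0$. This raises the question whether the reduced systems can be solved in a number of consecutive steps that hardly depends on the mesh and on $s$.

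For control bounds and fixed $\alpha$ the projected gradient method already has a mesh independent rate, and mesh independent penalty errors are obtained in [10] for boundary control. For state bounds, mesh independence of Newton's method is known at a fixed Lavrentiev parameter [12], and path-following methods have been analyzed in function space [11, 14]. Iteration counts of active set methods can grow under refinement [18]. General interior point theory gives about $\sqrt N$ consecutive steps for $N$ unknowns; the methods of [5, 6] lower the work for structured problems but keep this number of steps.

The state constrained problem is a variational inequality of fourth order (see [2]), so the multilevel theory for second order obstacle problems [13, 20] does not apply. For fourth order, Park [19] analyzes a two-level method, with a bound that deteriorates polynomially in the ratio of the two mesh sizes. We know of no earlier method for state bounds with a polylogarithmic number of consecutive steps.

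Let $V_h$ be the space of continuous piecewise linear functions on a quasi-uniform simplicial mesh of size $h\le1/4$ with points $x_1,\dots,x_N$. Let $m_i$ be the integral of the $i$-th nodal basis function, and let $(y,v)_h=\sum_i m_iy_iv_i$, with norm $\|\cdot\|_h$. Define $L:V_h\to V_h$ by

$$(Ly,v)_h=a(y,v):=\int_\Omega\nabla y\cdot\nabla v+\int_\Gamma yv\qquad\forall v\in V_h .$$

Then $L$ is sparse and self-adjoint, with $\|L^{-1}\|\le C$ and $\|L\|\le Ch^{-2}$. Throughout, constants $C$ and exponents $c$ depend only on $\Omega$ and on the shape and quasi-uniformity constants of the mesh. The two discrete problems are

$$\tfrac12\|y-q\|_h^2+\tfrac\alpha2\|u\|_h^2+\sum_i m_i\,\phi(y_i-d_i,s)\to\min!\quad\text{s.t. }Ly=u,\tag{3}$$

$$\tfrac12\|y-q\|_h^2+\tfrac\alpha2\|u\|_h^2+\sum_i m_i\,\phi(u_i-b_i,s)\to\min!\quad\text{s.t. }Ly=u.\tag{4}$$

For $s=0$ we impose the bound exactly at the mesh points. After elimination of the control, both problems lead to the form

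$$F(z):=\tfrac12\|Lz\|_h^2+\sum_i f_i(z_i)\to\min!\tag{5}$$

with convex $f_i\in C^1(\mathbb R)$; see Section 5.

We compute with exact real numbers. Each of the following counts as one operation: an arithmetic operation, a comparison, a square root, an evaluation of $f_i$ or $f_i'$, and the solution of a scalar equation $t+\lambda f_i'(t)=\tau$ with $\lambda>0$. For (2) the last is the pointwise equation of control reduction, which is piecewise linear or reduces to a quartic. The *work* is the total number of operations, and the *parallel time* is the number of rounds when independent operations are done simultaneously. The hierarchy of Section 2 depends only on the mesh and is regarded as given.

**Theorem 1** *Let $\Omega$ and the mesh be as above, let $f_1,\dots,f_N\in C^1(\mathbb R)$ be convex, and let $0<2\varepsilon\le R$. The cycle $z\mapsto z^+$ of Section 3 has work $N\log^c(NR/\varepsilon)$ and parallel time $\log^c(NR/\varepsilon)$. If $G:=F(z)-\min F\le R^2$, then $F(z^+)\le F(z)$ and*

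$$F(z^+)-\min F\le\Big(1-\frac\vartheta2\Big)G+\frac\vartheta4\,\varepsilon^2,\qquad \vartheta\ge\frac1{C\log^{2n+9}N}.\tag{6}$$

*Hence $C\log^{2n+9}N\,\log(R/\varepsilon)$ cycles reduce $G$ to $\varepsilon^2$. No constant depends on the $f_i$.*

**Theorem 2** *Let $\Omega$ and the mesh be as above, and let $\alpha,\varepsilon\in(0,1]$ and $s\in[0,1]$. Let $B_0\ge1$ bound $\delta$ and all $|q_i|,|b_i|,|d_i|$. For each of the problems (3) and (4), with either penalty in (2), a deterministic algorithm computes the optimal control up to an error $\varepsilon$ in $\|\cdot\|_h$ with*

$$\text{parallel time }\ \log^c\frac{NB_0}{\alpha\varepsilon}\qquad\text{and work }\ N\log^c\frac{NB_0}{\alpha\varepsilon}.$$

*For $s=0$ the computed control is feasible for the discrete problem.*

The proof majorizes (5) by a convex problem on a tree of cubes, with one affine function as the unknown in each cube. This problem is treated by dynamic programming. The usual obstacle is that value functions of several variables cannot be stored cheaply (compare [6, Section 1.2.1]). The main new point is that small tables suffice. Where the pointwise terms are stiff, the relevant affine functions lie near finitely many computable one-parameter families, except on a part of the tree that behaves like a set of dimension $n-2$.

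Several tools come from earlier work. The tree model combines the fictitious space idea [17] with partitions of unity [16]. Its cubes are separated as in Garsia's argument [7]. Tabulating functions of one variable on geometric grids, with convexity absorbing the error, is used in [4] and goes back to iterative refinement [1]. The covering argument in Lemma 6 is of the type found in [15].

## 2 A Tree Model of the Reduced Objective

Assume $\bar\Omega\subset[0,3]^n$; otherwise all cubes below are shifted and dilated by a fixed factor. Put

$$K:=\lceil\log_2(1/h)\rceil\ge2,\qquad H_k:=(2k+3)2^{-k},\quad 0\le k\le K .$$

Then $H_{k+1}\le H_k\le2H_{k+1}$. The root cell $o$ has the cube $Q_o=[0,3]^n$. A cell $\nu$ of level $k<K$ has $2^n$ children. Their cubes are the closed subcubes of $Q_\nu$ of side $H_{k+1}$ that share a corner with $Q_\nu$. We write $\nu'$ for the parent of $\nu$, $x_\nu$ for its centre, and $H_\nu=H_k$. The cells of level $K$ are the leaves. There are at most $CN$ cells.

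In each coordinate, the lower corner of a cube of level $k$ is a sum of some of the numbers $H_j-H_{j+1}=(2j+1)2^{-j-1}$, $j<k$. If two selections differ last at the index $j$, their sums differ by an odd multiple of $2^{-j-1}$. So the centres on level $k$ are $2^{-k}$-separated, and

$$\text{a ball of radius } rH_k,\ r\ge1,\text{ contains at most } C(rK)^n\text{ centres of level }k.\tag{7}$$

Two cells of level $k$ are *neighbours* if their centres have distance at most $110KH_k$. In particular, each cell is its own neighbour. The faces of $\Omega$ of dimension $n-1$ are called facets.

**Lemma 1** *There are nonnegative $\Theta_\nu\in C^2(\bar\Omega)$, vanishing outside $Q_\nu$, such that $\Theta_o=1$ and, for $\nu$ of level $k$,*

$$\Theta_\nu=\sum_{\mu'=\nu}\Theta_\mu\ \ (k<K),\qquad\partial_{\mathbf n}\Theta_\nu=0\ \text{ on }\Gamma,\qquad|\nabla^j\Theta_\nu|\le C2^{jk}\ \ (j\le2).$$

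*Further, there is a positive $\omega\in C^2(\bar\Omega)$ with $\omega+\partial_{\mathbf n}\omega=0$ on $\Gamma$.*

**Proof:** Fix constants $1\ge c_0\gg c_1\gg\dots\gg c_n>0$ and put $r_j=c_j2^{-k}$. Let $S_j$ be the union of the $j$-dimensional faces, with $S_n=\bar\Omega$. Take the balls of radius $r_0$ around the vertices. For $j\ge1$, take the balls of radius $r_j$ around a maximal $r_j/4$-separated subset of $\{x\in S_j:\operatorname{dist}(x,S_{j-1})\ge r_{j-1}/8\}$.

If the ratios $c_j/c_{j-1}$ are small, each ball meets only facets through its centre. The balls have bounded overlap. The concentric balls of half the radius cover $\bar\Omega$, as is seen by taking for $x\in\bar\Omega$ the least $j$ with $\operatorname{dist}(x,S_j)\le r_j/4$. Put a smooth radial bump on each ball and divide by the sum of the bumps. This gives a partition of unity on $\bar\Omega$ with vanishing normal derivatives and with $j$-th derivatives bounded by $C2^{jk}$.

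Let $\nu$ have level $k<K$. Assign each ball to one of the $2^n$ orthants at $x_\nu$ that contains its centre. For a child $\mu$, let $\chi_\mu$ be the sum of the functions assigned to its orthant. Since $H_{k+1}-H_k/2=2^{-k}$, this function vanishes on $Q_\nu\setminus Q_\mu$. Set $\Theta_\mu:=\Theta_\nu\chi_\mu$. The derivative bounds follow from the product rule and geometric summation.

For $\omega$, use the partition for $k=0$. The facets meeting one ball have linearly independent normals, so some affine function $l$ has $\partial_{\mathbf n}l=1$ on all of them. Multiply the function of this ball by $e^{-l}$ and sum over the balls. ■

Functions are identified with their nodal values where appropriate, and $\Theta_{\nu i}:=\Theta_\nu(x_i)$, $\omega_i:=\omega(x_i)$. Given an iterate $z$, we seek corrections with nodal values $\omega_iw_i$. Then

$$F(z+\omega w)-F(z)=\tfrac12\|w\|_E^2+\sum_i\varphi_i(w_i),\tag{8}$$

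where $\|w\|_E:=\|L(\omega w)\|_h$ and

$$\varphi_i(t):=f_i(z_i+\omega_it)-f_i(z_i)+m_i\omega_i(L^2z)_i\,t .$$

The $\varphi_i$ are convex, and $\varphi_i(0)=0$.

**Lemma 2** *Let $w\in\mathbb R^N$.*

*(a) $\|w\|_E^2\le Ch^{n-4}\sum_iw_i^2$.*

*(b) If $X\in H^2(\Omega)$ and $\partial_{\mathbf n}X=0$, then $\|X\|_E\le C\|X\|_{H^2}$.*

*(c) Some $X\in H^2(\Omega)$ with $\partial_{\mathbf n}X=0$ satisfies $\|X\|_{H^2}^2+h^{n-4}\sum_i(w_i-X(x_i))^2\le C\|w\|_E^2$.*

**Proof:** We use standard interpolation, inverse and duality estimates [3], with the nodal interpolation $I_h$. Part (a) follows from $\|L\|\le Ch^{-2}$.

In (b), the function $Y=\omega X$ satisfies the Robin condition. Hence

$$a(I_hY,v)=(-\Delta Y,v)_{L_2}+a(I_hY-Y,v)\le C\|Y\|_{H^2}\|v\|_h\qquad\forall v\in V_h .$$

For (c), define $u\in V_h$ by $(u,v)_{L_2}=(L(\omega w),v)_h$ for all $v\in V_h$, and let $Y$ solve the state equation in (1). As $\Omega$ is convex, $\|Y\|_{H^2}\le C\|u\|_{L_2}\le C\|w\|_E$ (see [8, Chapter 3]). The finite element function with nodal values $\omega_iw_i$ is the Ritz projection of $Y$. It therefore differs from $I_hY$ by at most $Ch^2\|Y\|_{H^2}$ in $L_2$. Take $X=Y/\omega$. ■

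For affine $p$ let $|p|_\nu$ be the Euclidean norm of the coordinate vector $(p(x_\nu)/H_\nu,\nabla p)\in\mathbb R^{n+1}$. Then

$$\tfrac12H_\nu|p|_\nu\le\max_{Q_\nu}|p|\le2H_\nu|p|_\nu.\tag{9}$$

Let $\mathbb P_\nu$ be the space of affine functions with zero normal derivative on all facets that meet $Q_\nu$. Note that $\mathbb P_{\nu'}\subset\mathbb P_\nu$. Let $P_\nu$ be the $|\cdot|_\nu$-orthogonal projection onto $\mathbb P_\nu$.

The model has one unknown $p_\nu\in\mathbb P_\nu$ for each cell, and one unknown $t_{\pi i}\in\mathbb R$ for each leaf $\pi$ and each $x_i\in Q_\pi$. With $p_{o'}:=0$, its energy is

$$\mathcal E(p,t):=\sum_\nu H_\nu^{n-2}|p_\nu-p_{\nu'}|_\nu^2+h^{n-4}\sum_{\pi,i}\Theta_{\pi i}\big(t_{\pi i}-p_\pi(x_i)\big)^2 .$$

**Lemma 3** *There is $\kappa=CK^{n+5}$ such that $w_i:=\sum_\pi\Theta_{\pi i}t_{\pi i}$ satisfies*

$$F(z+\omega w)-F(z)\le\frac\kappa2\,\mathcal E(p,t)+\sum_{\pi,i}\Theta_{\pi i}\varphi_i(t_{\pi i}).$$

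**Proof:** Put $X:=\sum_\pi\Theta_\pi p_\pi=\sum_\nu\Theta_\nu(p_\nu-p_{\nu'})$. Then $\partial_{\mathbf n}X=0$. Lemma 1 and (9) give

$$\|\Theta_\nu p\|_{H^2}^2\le CK^4H_\nu^{n-2}|p|_\nu^2\qquad\text{for affine }p.$$

By (7), a point lies in at most $CK^{n+1}$ cubes. So $\|X\|_{H^2}^2$ is at most $CK^{n+5}$ times the first sum in $\mathcal E$. Since $\sum_\pi\Theta_{\pi i}=1$, Jensen's inequality bounds $h^{n-4}\sum_i(w_i-X(x_i))^2$ by the second sum. Lemma 2(a),(b) now give $\|w\|_E^2\le\kappa\mathcal E$. Finally, apply Jensen's inequality to each $\varphi_i$ in (8). ■

## 3 The Multilevel Cycle

The cycle uses a number $B=N^cR$ and an integer $\Lambda\le K^c$, both fixed in Section 4. Put $\varepsilon_0:=\varepsilon/N$ and

$$\Sigma:=\big(\{0\}\cup\{\pm\varepsilon_0(1+1/K)^j:\ j=0,1,\dots\}\big)\cap[-B,B].$$

The total force of the pointwise terms on a cell under a displacement $w$ is

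$$M_\nu(w):=\sum_i\Theta_{\nu i}\,\varphi_i'(w_i).$$

It is nondecreasing in every $w_i$. For $\sigma\in\Sigma$ and $\xi\in\mathbb R^n$ define

$$A_{\nu\sigma}(\xi):=\sup\big\{t\in[-B,B]:\ M_\nu\big(t+\xi\cdot(x-x_\nu)\big)\le\sigma\big\},$$

with the value $-B$ if the set is empty. For a steep penalty, this is roughly the height at which a plane of slope $\xi$ touches the bound. Monotonicity gives

$$|A_{\nu\sigma}(\xi)-A_{\nu\sigma}(\tilde\xi)|\le H_\nu|\xi-\tilde\xi|.\tag{10}$$

Call $n$ cells $\mu_1,\dots,\mu_n$ of level $k$ *admissible* if each centre has distance at least $6H_k$ from the affine hull of the other centres. The $n$ centres then span a hyperplane, with a unit normal $e$. Let $e_1,\dots,e_n\perp e$ be the gradients of their barycentric coordinates in this hyperplane, so that $|e_j|\le1/(6H_k)$. By (10), for any $\sigma_0,\dots,\sigma_n\in\Sigma$ the map

$$\mathcal T\xi:=\sigma_0e+\sum_{j=1}^nA_{\mu_j\sigma_j}(\xi)\,e_j\tag{11}$$

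has Lipschitz constant at most $1/2$. Its fixed point is the slope of a plane that touches in all $n$ cells and has slope $\sigma_0$ in the remaining direction.

**Step 1 (nets, downward).** Start from $\mathcal G_{o'}=\{0\}$ and $\mathcal P_{o'}=\{0\}$. For each cell $\nu$ form three finite sets.

- $\mathcal G_\nu$ consists of $\mathcal G_{\nu'}$ and the fixed points of (11), for all admissible tuples of neighbours of $\nu$ and all $\sigma_0,\dots,\sigma_n\in\Sigma$. The fixed points are computed up to an error $\varepsilon_0$.
- $\mathcal P_\nu$ consists of $\mathcal P_{\nu'}$ and the planes $A_{\nu\sigma}(\xi)+\xi\cdot(x-x_\nu)$ with $\xi\in\mathcal G_\nu$, $\sigma\in\Sigma$. The heights are computed up to an error $H_\nu\varepsilon_0$.
- $\mathcal N_\nu$ consists of all $P_\nu(\hat p+p)$, where $\hat p\in\mathcal P_\nu$ and $p$ has its coordinate vector in $\frac\sigma\Lambda\{-\Lambda,\dots,\Lambda\}^{n+1}$ for some $\sigma\in\Sigma$.

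**Step 2 (tables, upward).** For a leaf $\pi$ put

$$W_\pi(p):=\sum_i\Theta_{\pi i}\min_t\Big\{\frac\kappa2h^{n-4}(t-p(x_i))^2+\varphi_i(t)\Big\}.\tag{12}$$

For any other cell put $W_\nu:=\sum_{\mu'=\nu}U_\mu$. Tabulate $W_\nu$ on $\mathcal N_\nu$. Let $\hat W_\nu$ be the lower convex envelope of this table, equal to $+\infty$ outside the convex hull of $\mathcal N_\nu$. Define

$$U_\nu(p):=\min_{\tilde p}\Big\{\frac\kappa2H_\nu^{n-2}|\tilde p-p|_\nu^2+\hat W_\nu(\tilde p)\Big\}.\tag{13}$$

**Step 3 (correction, downward).** Starting from $p_{o'}=0$, let $p_\nu$ be the minimizer in $U_\nu(p_{\nu'})$. Let $t_{\pi i}$ be the minimizers in $W_\pi(p_\pi)$. Put $z_i^+:=z_i+\omega_i\sum_\pi\Theta_{\pi i}t_{\pi i}$.

**Lemma 4** *The cycle has the work and parallel time stated in Theorem 1, and*

$$F(z^+)-F(z)\le U_o(0)\le0.$$

**Proof:** All $W_\nu$ are convex, so $W_\nu\le\hat W_\nu$ on $\mathbb P_\nu$. Induction from the leaves shows that the right-hand side in Lemma 3, evaluated at the output of Step 3, is at most $U_o(0)$. Since $0\in\mathcal N_\nu$ and $\varphi_i(0)=0$, a second induction gives

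$$\hat W_\nu(0)\le0,\qquad U_\nu(0)\le0.\tag{14}$$

Let $\ell=\log(NR/\varepsilon)$. By (7), a cell has at most $\ell^c$ neighbours, and $|\Sigma|\le\ell^c$. Each level adds at most $\ell^c$ elements to $\mathcal G_\nu$ and $\mathcal P_\nu$, so $|\mathcal N_\nu|\le\ell^c$.

A value of $A_{\nu\sigma}$ takes $O(\ell)$ bisection steps. A fixed point takes $O(\ell)$ iterations of (11), for which errors $H_\nu\varepsilon_0/2$ in the heights are tolerable. On level $k$, one evaluation of $M_\nu$ has work at most $\ell^cN2^{-nk}$ and parallel time $O(\ell)$. That level has $2^{nk}$ cells.

In (13) we minimize over convex weights on the table. Some minimizer has affinely independent support: otherwise we can move the weights along an affine dependence, without increasing the objective, until one of them vanishes. It therefore suffices to try all affinely independent subsets of $\mathcal N_\nu$, which have at most $n+2$ points. Each requires one linear system of bounded size. So (13) costs $\ell^c$ operations. All cells of one level are treated simultaneously. ■

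We shall use the following property of the nets. Let $p\in\mathbb P_\nu$, $\hat p\in\mathcal P_\nu$, and $|p-\hat p|_\nu\le r$ with $\varepsilon_0\le r\le B/2$. Then

$$p\ \text{ is a convex combination of points }\tilde p\in\mathcal N_\nu\ \text{ with }\ |\tilde p-p|_\nu\le4r/\Lambda.\tag{15}$$

Indeed, choose $\sigma\in\Sigma\cap[r,2r]$, take the corners of a lattice box that contains $p-\hat p$, add $\hat p$, and apply $P_\nu$.

## 4 Convergence of the Cycle

It remains to estimate $U_o(0)$. The objects of this section are used only in the proof. Since $K\ge2$, constants can be absorbed into powers $K^c$.

Let $\bar w$ minimize (8), and put $G_i:=\bar w_i\varphi_i'(\bar w_i)-\varphi_i(\bar w_i)\ge0$. The optimality condition is

$$\sum_i\varphi_i'(\bar w_i)\,v_i=-\big(L(\omega\bar w),L(\omega v)\big)_h\qquad\forall v\in\mathbb R^N.\tag{16}$$

Taking $v=\bar w$ and using (8), we obtain

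$$G=\tfrac12\|\bar w\|_E^2+\sum_iG_i,\qquad\sum_i\varphi_i(\bar w_i)\le-G.\tag{17}$$

**Lemma 5** *There are $\bar p_\nu\in\mathbb P_\nu$ and numbers $\gamma_\nu\ge\varepsilon_0$ such that, with $\bar t_{\pi i}:=\bar w_i$,*

$$\mathcal E(\bar p,\bar t\,)\le CK^{n+4}G,\qquad\sum_\nu H_\nu^{n-2}\gamma_\nu^2\le K^c(G+\varepsilon^2),\qquad|\bar p_o|_o\le\gamma_o .\tag{18}$$

*Moreover, for every cell $\nu$,*

$$|\bar w_i-\bar p_\nu(x_i)|\le H_\nu\gamma_\nu\ \ (x_i\in Q_\nu),\qquad|M_\nu(\bar w)|\le H_\nu^{n-3}\gamma_\nu,\qquad\sum_i\Theta_{\nu i}G_i\le H_\nu^{n-2}\gamma_\nu^2,\tag{19}$$

*and for every descendant or neighbour $\mu$ of $\nu$,*

$$|\bar p_\mu-\bar p_\nu|\le H_\nu\gamma_\nu\quad\text{on }Q_\mu.\tag{20}$$

**Proof:** Take $X$ from Lemma 2(c) for $\bar w$, and extend it to $\mathbb R^n$ with $\|X\|^2_{H^2(\mathbb R^n)}\le CG$. Let $2Q_\nu$ be the concentric double of $Q_\nu$, and put $e_\nu:=|X|_{H^2(2Q_\nu)}$. Since $n\le3$, the Bramble–Hilbert lemma gives an affine $p$ with

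$$\max_{2Q_\nu}|X-p|\le CH_\nu^{2-n/2}e_\nu,\qquad\|\nabla(X-p)\|_{L_2(2Q_\nu)}\le CH_\nu e_\nu.$$

A facet that meets $Q_\nu$ is convex, so it meets $2Q_\nu$ in a set of measure at least $H_\nu^{n-1}/C$. There $\partial_{\mathbf n}X=0$, and the trace inequality gives $|\partial_{\mathbf n}p|\le CH_\nu^{1-n/2}e_\nu$. Only finitely many sets of normals occur. Hence $\bar p_\nu:=P_\nu p$ satisfies

$$\max_{Q_\nu}|X-\bar p_\nu|\le CH_\nu^{2-n/2}e_\nu.\tag{21}$$

We have $e_\nu\le e_{\nu'}$. By (7), the sum of the $e_\nu^2$ over one level is at most $CK^nG$. So, by (9) and (21), the first sum in $\mathcal E$ is at most $CK^{n+1}G$. A leaf contains at most $CK^n$ mesh points. The second sum is therefore at most

$$CG+Ch^{n-4}K^nH_K^{4-n}\sum_\pi e_\pi^2\le CK^{n+4}G.$$

Let $B_\nu$ be the ball of radius $120KH_\nu$ around $x_\nu$, and put

$$E_\nu:=\|X\|_{H^2(B_\nu)}^2+\sum_{x_i\in B_\nu}\Big[h^{n-4}(\bar w_i-X(x_i))^2+m_i\big(L(\omega\bar w)\big)_i^2+G_i\Big].$$

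Define $\gamma_\nu:=\varepsilon_0+K^cH_\nu^{1-n/2}E_\nu^{1/2}$ with a sufficiently large fixed $c$. By (7) and (17), $\sum_\nu E_\nu\le K^cG$. This gives the remaining parts of (18).

The first estimate in (19) follows from (21), and the third is immediate. For the second, insert $v=\Theta_\nu$ in (16). The function $L(\omega\Theta_\nu)$ vanishes at mesh points outside $B_\nu$, and Lemmas 1 and 2(b) give $\|\Theta_\nu\|_E\le CK^2H_\nu^{n/2-2}$.

For descendants, (20) follows from (21) and $e_\mu\le e_\nu$. For neighbours, compare $\bar p_\mu$ and $\bar p_\nu$ with a Bramble–Hilbert approximation of $X$ on $B_\nu$. ■

Next we locate the cells in which the pointwise terms are stiff near the solution. For $\tau>0$ put

$$J_\nu(\tau):=\sum_{i:\,|\bar w_i|\le\tau}\Theta_{\nu i}\big(\varphi_i'(\tau)-\varphi_i'(-\tau)\big).$$

This is nondecreasing in $\tau$. Fix $\eta\in(0,1]$. Level by level we define a set $\mathcal A$ of cells, numbers $\beta_\nu$ for $\nu\in\mathcal A$, and types of cells.

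- $\mathcal A$ consists of the root and the children of pinned cells.
- For $\nu\in\mathcal A$ let $\nu^*$ be the nearest proper ancestor that is spanning. Put
$$\beta_\nu:=\bar\beta_{\nu^*}+\sum_\rho\gamma_\rho ,$$
where $\rho$ runs through the path from $\nu^*$, excluded, to $\nu$, included. If there is no such ancestor, omit the first term and sum over the whole path from $o$ to $\nu$.
- $\bar\beta_\nu$ is the maximum of $\eta\beta_\mu+\gamma_\mu$ over all neighbours $\mu\in\mathcal A$ of $\nu$.
- A cell $\nu\in\mathcal A$ is *pinned* if $J_\nu(\eta H_\nu\beta_\nu)\ge12H_\nu^{n-3}\gamma_\nu$, and *free* otherwise.
- A pinned cell is *spanning* if it belongs to an admissible tuple of its pinned neighbours, and *thin* otherwise.

The number $\beta_\nu\ge\gamma_\nu$ will bound the accuracy with which the algorithm knows $\bar p_\nu$, up to scaling. Errors accumulate along thin cells and are reduced at spanning cells.

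**Lemma 6** *There are exponents $c_1,c_2$ such that for all $\eta\le K^{-c_1}$*

$$Z:=\sum_{\nu\in\mathcal A}H_\nu^{n-2}\beta_\nu^2\le K^{c_2}(G+\varepsilon^2).$$

**Proof:** Let $\nu$ be thin, of level $j$. We first show that the centres of its pinned neighbours lie within $12H_j$ of an affine subspace of dimension $n-2$. For $n=2$ they lie within $6H_j$ of $x_\nu$. For $n=3$, take the line through $x_\nu$ and the farthest of these centres, whose distance from $x_\nu$ is $r$. A centre more than $12H_j$ away from this line would give a triangle with area above $6H_jr$ and sides at most $2r$. Its three cells would be admissible, which is impossible.

For $\rho\in\mathcal A$, let $\mathcal A(\rho)$ consist of $\rho$ and those descendants in $\mathcal A$ for which all cells strictly in between are thin. We claim that

$$\sum_{\nu\in\mathcal A(\rho)}H_\nu^{n-2}\le K^cH_\rho^{n-2}.\tag{22}$$

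Let $\rho$ have level $k$, fix a level $l>k$, and let $\mathcal C$ be the set of centres of the thin cells of level $l$ in $\mathcal A(\rho)$. Consider a ball of radius $r$ with $52KH_l<r\le52KH_{k+1}$. Let $j$ be the largest level with $r\le52KH_j$. Then $k<j<l$ and $r>26KH_j$.

Each point of $\mathcal C$ in the ball lies within $H_j$ of the centre of its ancestor of level $j$. These ancestors are thin, and they are neighbours of each other. So the points lie within $13H_j\le r/(2K)$ of an affine subspace of dimension $n-2$. They can therefore be covered by $2^{n-2}$ balls of radius $\frac r2(1+1/K)$.

Start from a ball of radius $52KH_{k+1}$ that contains $Q_\rho$, and repeat this step at most $l-k-1$ times, stopping early if the radius is at most $52KH_l$. As $(1+1/K)^K<3$ and $H_{j+1}\ge H_j/2$, we obtain a cover of $\mathcal C$ by at most $2^{(n-2)(l-k)}$ balls of radius $156KH_l$. By (7),

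$$|\mathcal C|\,H_l^{n-2}\le CK^{2n}(2^{l-k}H_l)^{n-2}\le K^cH_k^{n-2}.$$

Every cell of $\mathcal A(\rho)\setminus\{\rho\}$ is a child of $\rho$ or of a thin cell in $\mathcal A(\rho)$. Summing over $l$ proves (22).

The definition of $\beta_\nu$ has at most $K+2$ terms, and each comes from a cell $\rho$ with $\nu\in\mathcal A(\rho)$. Also, a cell has at most $K^c$ neighbours. Cauchy's inequality and (22) give

$$Z\le K^c\sum_{\rho\in\mathcal A}H_\rho^{n-2}(\bar\beta_\rho^2+\gamma_\rho^2)\le K^{c}\Big(\eta^2Z+\sum_\rho H_\rho^{n-2}\gamma_\rho^2\Big),$$

with exponents independent of $\eta$. For small $\eta$ the first term is absorbed, and (18) finishes the proof. ■

From now on let $\eta\le K^{-c_1}$. Since $G\le R^2$, Lemmas 5 and 6 bound all $\gamma_\nu$, $\beta_\nu$ and $|\bar p_\nu|_\nu$ by $N^cR$. None of these numbers depends on $B$. We choose the exponent in $B=N^cR$ so large that they stay below $B/2$ even after multiplication by $CN$. Then all heights, slopes, thresholds and radii used below are in the range of the algorithm.

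**Lemma 7** *For each pinned cell $\nu$ there is $\sigma\in\Sigma$ such that for all $\theta\in[0,1]$*

$$|A_{\nu\sigma}(\theta\nabla\bar p_\nu)-\theta\bar p_\nu(x_\nu)|\le3H_\nu(\eta\beta_\nu+\gamma_\nu).$$

**Proof:** Put $\tau:=H_\nu(\eta\beta_\nu+\gamma_\nu)$ and $m:=H_\nu^{n-3}\gamma_\nu$. Then $J_\nu(\tau)\ge12m$. Split $J_\nu(\tau)=J^++J^-$, where $J^+$ has the summands $\varphi_i'(\tau)-\varphi_i'(\bar w_i)$ and $J^-$ has the summands $\varphi_i'(\bar w_i)-\varphi_i'(-\tau)$. Both parts are nonnegative.

We estimate $\varphi_i'(\theta\bar w_i+2\tau)-\varphi_i'(\bar w_i)$ from below.

- If $\bar w_i<-\tau$, it is nonnegative.
- If $|\bar w_i|\le\tau$, it is at least $\varphi_i'(\tau)-\varphi_i'(\bar w_i)$.
- If $\bar w_i>\tau$, it is at least $-G_i/\tau$, because
$$G_i=\int_0^{\bar w_i}\big(\varphi_i'(\bar w_i)-\varphi_i'(t)\big)\,dt\ge\tau\big(\varphi_i'(\bar w_i)-\varphi_i'(\tau)\big).$$

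By (19), $|M_\nu(\bar w)|\le m$, $\sum_i\Theta_{\nu i}G_i/\tau\le m$, and $|\bar w_i-\bar p_\nu(x_i)|\le\tau$ on $Q_\nu$. Together with the symmetric argument this yields

$$M_\nu(\theta\bar p_\nu+3\tau)\ge J^+-2m,\qquad M_\nu(\theta\bar p_\nu-3\tau)\le2m-J^- .$$

If $J^+\ge6m$, choose $\sigma\in\Sigma\cap(2m,4m)$, which is possible since $m\ge\varepsilon_0/3$. Otherwise $J^-\ge6m$, and we choose $\sigma\in\Sigma\cap(-4m,-2m)$. In both cases $\sigma$ lies strictly between the two values of $M_\nu$, and monotonicity gives the claim. ■

**Lemma 8** *For every $\nu\in\mathcal A$ and $\theta\in(0,1/2]$ there are $\theta'\in[\theta,(1+1/K)\theta]$ and $\hat p\in\mathcal P_\nu$ with*

$$|\theta'\bar p_\nu-\hat p|_\nu\le C\beta_\nu.$$

**Proof:** For the root take $\theta'=\theta$ and $\hat p=0$. Let $\nu\ne o$. We first find $\theta'$ and $\xi\in\mathcal G_{\nu'}$ with

$$|\xi-\theta'\nabla\bar p_{\nu'}|\le C\beta_\nu.\tag{23}$$

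By (9) and (20), the gradient of $\bar p$ changes by at most $4\gamma_\rho$ from a cell $\rho$ to its child. If $\nu^*$ does not exist, (23) therefore holds with $\xi=0$ and $\theta'=\theta$.

Otherwise let $\rho=\nu^*$. Take an admissible tuple $\mu_1,\dots,\mu_n$ of pinned neighbours of $\rho$, with normal $e$ and with the thresholds $\sigma_1,\dots,\sigma_n$ of Lemma 7. If $|\theta\nabla\bar p_\rho\cdot e|\ge\varepsilon_0$, choose $\theta'$ so that $\sigma_0:=\theta'\nabla\bar p_\rho\cdot e$ lies in $\Sigma$. If not, put $\theta'=\theta$ and $\sigma_0=0$. The vector $\bar\xi:=\theta'\nabla\bar p_\rho$ satisfies

$$\bar\xi=(\bar\xi\cdot e)\,e+\sum_j\theta'\bar p_\rho(x_{\mu_j})\,e_j .$$

Lemma 7, (9), (10) and (20) give

$$|A_{\mu_j\sigma_j}(\bar\xi)-\theta'\bar p_\rho(x_{\mu_j})|\le6H_\rho\bar\beta_\rho.$$

Hence $|\mathcal T\bar\xi-\bar\xi|\le4\bar\beta_\rho$. As $\mathcal T$ is a contraction with factor $1/2$, its computed fixed point $\xi\in\mathcal G_\rho\subset\mathcal G_{\nu'}$ lies within $9\bar\beta_\rho$ of $\bar\xi$. Adding the changes of the gradient from $\rho$ to $\nu'$ proves (23).

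The parent $\nu'$ is pinned. Whether it is spanning or thin, $\eta\beta_{\nu'}+\gamma_{\nu'}\le2\beta_\nu$. Let $\hat p\in\mathcal P_{\nu'}\subset\mathcal P_\nu$ be the plane built from $\xi$ and the threshold of Lemma 7 for $\nu'$. By that lemma, (10) and (23), we have $|\theta'\bar p_{\nu'}-\hat p|_{\nu'}\le C\beta_\nu$. Since $|\bar p_\nu-\bar p_{\nu'}|_\nu\le4\gamma_{\nu'}\le8\beta_\nu$, the claim follows. ■

**Proof of Theorem 1:** Fix $\vartheta\in(0,1/8]$ and put $\vartheta_k:=\vartheta(1+1/K)^k$. Then $\vartheta_{K+1}\le4\vartheta\le1/2$. Define

$$\Phi_\nu:=\sum_i\Theta_{\nu i}\,\varphi_i(\bar w_i).$$

Let $\mathcal E_\nu$ be the part of $\mathcal E(\bar p,\bar t\,)$ that belongs to the proper descendants of $\nu$ and to the mesh points in the leaves of its subtree. Let $Z_\nu$ be the part of $Z$ that belongs to $\nu$ and its descendants. We prove by induction from the bottom of $\mathcal A$ that, for $\nu\in\mathcal A$ of level $k$ and $\theta\in[\vartheta,\vartheta_k]$,

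$$\hat W_\nu(\theta\bar p_\nu)\le\theta\,\Phi_\nu+16\kappa\vartheta^2\mathcal E_\nu+12\eta Z_\nu.\tag{24}$$

Take $\theta'\le\vartheta_{k+1}$ and $\hat p$ from Lemma 8. By convexity and (14),

$$\hat W_\nu(\theta\bar p_\nu)\le\frac\theta{\theta'}\,\hat W_\nu(\theta'\bar p_\nu).$$

The last two terms in (24) are nonnegative. So it suffices to prove (24) with $\theta'$ in place of $\theta$.

*Pinned cells.* By (15), $\theta'\bar p_\nu$ is a convex combination of points $p\in\mathcal N_\nu$ with $|p-\theta'\bar p_\nu|_\nu\le C\beta_\nu/\Lambda$. We bound $W_\nu(p)$ for each of them.

If $\nu$ is not a leaf, its children $\mu$ belong to $\mathcal A$. Insert $\tilde p=\theta'\bar p_\mu$ in (13), and use the induction hypothesis together with

$$\tfrac12|\theta'\bar p_\mu-p|_\mu^2\le16\vartheta^2|\bar p_\mu-\bar p_\nu|_\mu^2+C\beta_\nu^2/\Lambda^2 .$$

If $\nu$ is a leaf, insert $t=\theta'\bar w_i$ in (12), split the square in the same way, and use $\varphi_i(\theta'\bar w_i)\le\theta'\varphi_i(\bar w_i)$.

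In both cases the rounding adds at most $C\kappa K^4H_\nu^{n-2}\beta_\nu^2/\Lambda^2$. This is below $\eta H_\nu^{n-2}\beta_\nu^2$ if $\Lambda^2\ge C\kappa K^4/\eta$, and (24) follows.

*Free cells.* Here the rounding errors are not corrected but passed down to the mesh points. Put

$$\tau:=\eta H_\nu\beta_\nu,\qquad\tau_1:=\vartheta\tau/(K+1).$$

Let $\lambda_i:=\varphi_i(\bar w_i)/\bar w_i$, with $\lambda_i:=\varphi_i'(0)$ if $\bar w_i=0$. Define the linear functionals $\lambda_\mu(\zeta):=\sum_i\Theta_{\mu i}\lambda_i\zeta(x_i)$. Let $\mu$ lie $j\ge0$ levels below $\nu$ in the subtree of $\nu$, and let $\zeta\in\mathbb P_\mu$. We claim that

$$W_\mu(\theta'\bar p_\mu+\zeta)\le\theta'\Phi_\mu+\lambda_\mu(\zeta)+8\kappa\vartheta^2\mathcal E_\mu+\tau J_\mu(\tau)\tag{25}$$

if $|\zeta|\le(j+1)\tau_1$ on $Q_\mu$, and that the same bound holds for $\hat W_\mu$ if $|\zeta|\le j\tau_1$ on $Q_\mu$. The proof is again by induction from the leaves.

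For a leaf, insert $t_i=\theta'\bar w_i+\zeta(x_i)$ in (12). Note that $|\zeta(x_i)|\le\vartheta\tau$ and $\vartheta\le\theta'\le1/2$. If $|\bar w_i|>\tau$, then $t_i$ lies between $0$ and $\bar w_i$, so $\varphi_i(t_i)\le\lambda_it_i$. If $|\bar w_i|\le\tau$, then $|t_i|\le\tau$, and the mean value theorem gives

$$\varphi_i(t_i)\le\lambda_it_i+\tau\big(\varphi_i'(\tau)-\varphi_i'(-\tau)\big).$$

Since $\lambda_it_i=\theta'\varphi_i(\bar w_i)+\lambda_i\zeta(x_i)$, this proves (25) for leaves.

For any other cell $\mu$, insert $\tilde p=\theta'\bar p_\rho+\zeta$ in (13) for each child $\rho$, and use the bound for $\hat W_\rho$. The quantities $\Phi$, $\lambda(\zeta)$ and $J(\tau)$ are additive over the children by Lemma 1. So (25) follows.

To pass from $W_\mu$ to $\hat W_\mu$, note that $\hat p\in\mathcal P_\nu\subset\mathcal P_\mu$. By (20) and Lemma 8,

$$|\theta'\bar p_\mu+\zeta-\hat p|\le CH_\nu\beta_\nu\quad\text{on }Q_\mu.$$

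By (9) and (15), $\theta'\bar p_\mu+\zeta$ is a convex combination of net points $\theta'\bar p_\mu+\tilde\zeta$ with $|\tilde\zeta-\zeta|\le CH_\nu\beta_\nu/\Lambda$ on $Q_\mu$. This is at most $\tau_1$ if $\Lambda\ge CK/(\vartheta\eta)$. Then (25) applies to each $\tilde\zeta$. Its right-hand side is affine in $\zeta$, so averaging gives the bound for $\hat W_\mu$.

Now take $\mu=\nu$ and $\zeta=0$. Since $\nu$ is free and $\gamma_\nu\le\beta_\nu$, we have $\tau J_\nu(\tau)\le12\eta H_\nu^{n-2}\beta_\nu^2$. This completes the proof of (24).

*Conclusion.* Insert $\tilde p=\vartheta\bar p_o$ in (13) for the root. By (24), (17), (18) and Lemma 6,

$$U_o(0)\le-\vartheta G+CK^{2n+9}\vartheta^2G+12\eta K^{c_2}(G+\varepsilon^2).$$

Choose $\vartheta=K^{-(2n+9)}/C$ so that the second term is at most $\vartheta G/4$. Next choose $\eta=K^{-c}\le K^{-c_1}$ with $12\eta K^{c_2}\le\vartheta/4$. Finally choose $\Lambda\le K^c$ large enough for the two conditions above. Lemma 4 then gives (6).

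By (6), the quantity $G-\varepsilon^2/2$ is multiplied by at most $1-\vartheta/2$ in each cycle while it is positive. This gives the stated number of cycles. ■

**Remark 1** The enlargement from $\theta$ to $\theta'$ handles the one direction in which no accurate information is available. If the bound is active along a curve in the plane, the correction can tilt about this curve by much more than its local energy would suggest. This tilt is known only to relative accuracy $1/K$, and convexity compensates for that. The other $n$ coordinates are determined by the contact itself. The proof uses no regularity of the contact set and no strict complementarity. □

## 5 Control Reduction and Application to the Control Problems

**Proof of Theorem 2:** We write each problem in the form (5) and bound the initial gap by a polynomial in $N$, $B_0$ and $1/\alpha$. Theorem 1 is then applied with a tolerance that is polynomial in $\varepsilon$, $\alpha$ and $h$. We also use that every minimizer $z^*$ of (5) satisfies

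$$\|L(z-z^*)\|_h^2\le2\big(F(z)-\min F\big).\tag{26}$$

*State bounds, $s>0$.* Eliminate $u=Ly$ in (3) and divide by $\alpha$. This gives (5) with $z=y$ and

$$f_i(t)=\frac{m_i}\alpha\Big[\tfrac12(t-q_i)^2+\phi(t-d_i,s)\Big].$$

Here $F\ge0$ and $F(d)\le Ch^{-4}B_0^2/\alpha$, uniformly in $s\le1$. So we start from $y=d$, and (26) bounds the error in the control.

*State bounds, $s=0$.* Let $\bar y$, $\bar u=L\bar y$ be the solution, and let

$$\bar\lambda=q-\bar y-\alpha L^2\bar y\ge0$$

be its multiplier. Comparison with the feasible state $d$ gives $\|\bar y\|_h\le Ch^{-2}B_0$, and hence $\|\bar\lambda\|_h\le Ch^{-6}B_0$.

Let $\tilde y$, $\tilde u$ solve (3) with the quadratic penalty and a parameter $\tilde s>0$. Put $\tilde\lambda=\max\{0,\tilde y-d\}/\tilde s$. Subtract the two optimality conditions, test with $\tilde y-\bar y$, and use complementarity. We obtain

$$\alpha\|\tilde u-\bar u\|_h^2\le(\bar\lambda-\tilde\lambda,\tilde y-\bar y)_h\le\tilde s\,(\bar\lambda-\tilde\lambda,\tilde\lambda)_h\le\frac{\tilde s}4\|\bar\lambda\|_h^2 .$$

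Choose $\tilde s=\alpha h^{16}\varepsilon^2/(CB_0^2)$ with $C$ large. By the first case we can compute a state $y$ for which $\|y-\bar y\|_h$ is an arbitrarily small fixed multiple of $h^2\varepsilon$. Replacing $y$ by the nodal minimum $\min\{y,d\}$ does not increase this error. The control $u=L\min\{y,d\}$ is feasible, and $\|u-\bar u\|_h\le\varepsilon$.

*Control bounds, $s\ge0$.* Following [9], let $g_i(v)$ be the solution $u$ of

$$\alpha u+v+\partial_t\phi(u-b_i,s)=0 .$$

For $s=0$ put $g_i(v)=\min\{b_i,-v/\alpha\}$. The function $g_i$ is nonincreasing, has Lipschitz constant $1/\alpha$, and satisfies $|g_i(0)|\le2B_0/\alpha$. With the adjoint state $v$, the control reduced system for (4) is

$$Lv=y-q,\qquad Ly=g(v).$$

Eliminating $y$ gives $L^2v+Lq-g(v)=0$. This is the optimality condition of (5) with $z=v$ and

$$f_i(t)=m_i\Big[(Lq)_i\,t+\max_u\big\{-tu-\tfrac\alpha2u^2-\phi(u-b_i,s)\big\}\Big].$$

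For $s=0$ the maximum is taken over $u\le b_i$, without the penalty term. The maximum is attained at $u=g_i(t)$, and $f_i'(t)=m_i[(Lq)_i-g_i(t)]$. The scalar equation $t+\lambda f_i'(t)=\tau$ is again of the type that defines $g_i$.

By convexity of the $f_i$,

$$F(0)-\min F\le\tfrac12\|q-L^{-1}g(0)\|_h^2\le CB_0^2/\alpha^2 .$$

We start from $v=0$ and output $u=g(v)$. If $v^*$ is the minimizer, then

$$\|g(v)-g(v^*)\|_h\le C\alpha^{-1}\|L(v-v^*)\|_h,$$

so (26) applies. For $s=0$ the output satisfies $u\le b$. ■

**Remark 2** Theorem 1 uses only convexity and continuous differentiability of the $f_i$. With the corresponding scalar operations it therefore also covers penalized two-sided bounds, and the spatially varying weights $\delta(x)$ suggested in [9, Remark 3]. The ill-conditioning for $s\to0$ does not enter the operation count. □

**Remark 3** The result is a complexity statement in exact arithmetic. The logarithmic exponents are large and have not been optimized, and we make no claim of practical efficiency. The cycle is not a Newton method, so it remains undecided here whether the path-following scheme of [9] is mesh independent for state bounds. Finally, simultaneous bounds on $y$ and $u$ give pointwise terms in both $y$ and $Ly$. That problem is not of the form (5) and is not covered. □

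## References

- [1] Adil, D.; Kyng, R.; Peng, R.; Sachdeva, S. (2019) Iterative refinement for $\ell_p$-norm regression. *Proc. SODA 2019*, 1405-1424.
- [2] Brenner, S.C. (2020) Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141.
- [3] Brenner, S.C.; Scott, L.R. (2008) *The mathematical theory of finite element methods*. 3rd edition. Springer, New York.
- [4] Chen, L.; Peng, R.; Wang, D. (2021) 2-norm flow diffusion in near-linear time. *Proc. FOCS 2021*.
- [5] Dong, S.; Goranci, G.; Li, L.; Sachdeva, S.; Ye, G. (2023) Fast algorithms for separable linear programs. arXiv:2310.16351.
- [6] Dong, S.; Lee, Y.T.; Ye, G. (2021) A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. arXiv:2011.05365.
- [7] Garsia, A.M. (1962) Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, vol. 102, 409-432.
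- [8] Grisvard, P. (1985) *Elliptic problems in nonsmooth domains*. Pitman, Boston.
- [9] Grossmann, C.; Kunz, H.; Meischner, R. (2009) Elliptic control by penalty techniques with control reduction. In: *IFIP Advances in Information and Communication Technology*, Springer, Berlin, 251-267.
- [10] Grossmann, C.; Winkler, M. (2012) A mesh-independence principle for quadratic penalties applied to semilinear elliptic boundary control. *Schedae Informaticae*, vol. 21, 9-26.
- [11] Hintermüller, M.; Kunisch, K. (2006) Feasible and noninterior path-following in constrained minimization with low multiplier regularity. *SIAM J. Control Optim.*, vol. 45, 1198-1221.
- [12] Hintermüller, M.; Tröltzsch, F.; Yousept, I. (2008) Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.*, vol. 108, 571-603.
- [13] Kornhuber, R. (1994) Monotone multigrid methods for elliptic variational inequalities I. *Numer. Math.*, vol. 69, 167-184.
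- [14] Kruse, F.; Ulbrich, M. (2015) A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, vol. 25, 770-806.
- [15] Mattila, P.; Vuorinen, M. (1990) Linear approximation property, Minkowski dimension, and quasiconformal spheres. *J. London Math. Soc.*, vol. 42, 249-266.
- [16] Melenk, J.M.; Babuška, I. (1996) The partition of unity finite element method: Basic theory and applications. *Comput. Methods Appl. Mech. Engrg.*, vol. 139, 289-314.
- [17] Nepomnyaschikh, S.V. (1991) Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling*, vol. 6, 223-242.
- [18] Papadopoulos, I.P.A.; Hintermüller, M. (2026) Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.
- [19] Park, J. (2023) Additive Schwarz methods for fourth-order variational inequalities. arXiv:2301.07260.
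- [20] Tai, X.-C. (2003) Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, vol. 93, 755-786.
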